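# THE DISTANCE TRAVELLED BY FACILITIES IN THE WEIGHTED MINIMAX LOCATION PROBLEM WITH SET-UP COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract** — *Several facilities are to be placed in $R^n$ so as to minimize the largest, over finitely many demand points, of a sum of positively weighted Euclidean distances plus a set-up cost. For one facility, Drezner proved that on bounded sets the objective grows quadratically away from the optimum. We extend this inequality to any number of facilities and to any sequence of exact relocations of one facility at a time, with the distance between the end points replaced by the whole distance travelled. It follows that the univariate search always converges, though not necessarily to an optimum. This answers a question left open by Drezner. We also prove that on bounded sets the objective grows at least like the fourth power of the distance to the optimal set, and that this exponent cannot be lowered in general.*

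Keywords: Facility location, minimax, univariate search, finite length, error bound.

## INTRODUCTION

We study the model of Drezner [5]. Its data and variables are:

- $P_1,\dots,P_m\in R^n$, the demand points;
- $X=(X_1,\dots,X_k)$, the sites of the $k$ new facilities;
- $w_{ij}>0$, the weight linking demand point $i$ to facility $j$, with $\omega_j=\min_i w_{ij}$;
- $g_i$, the set-up cost of demand point $i$;
- $d_{ij}=\|X_j-P_i\|$, the Euclidean distance.

The function to be minimized is

$$F(X)=\max_{1\le i\le m}F_i(X),\qquad F_i(X)=\sum_{j=1}^k w_{ij}d_{ij}+g_i. \tag{1}$$

A *move* of facility $j$ replaces $X_j$ by the point that minimizes $F$ while the other facilities stay where they are. This point is unique [5, Theorem 2]. A *search* is a finite or infinite sequence $X^{(0)},X^{(1)},\dots$ in which each term is obtained from the preceding one by a move. The facilities may be taken in any order. The *univariate search* of [5] takes them in the order $1,\dots,k$ and repeats this pass. In the application given there, it alternately finds the best hospital site for the current ambulance station and the best station for the current hospital.

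Theorem 1 of [5] states that, for $k=1$ and $X$ in a bounded set,

$$F(X)\ge F(X^*)+K\|X-X^*\|^2, \tag{2}$$

where $X^*$ is optimal and $K>0$. Drezner deduced from (2) that the steps of the univariate search tend to zero. He pointed out that this does not imply convergence, and left open whether a divergent example exists.

Inequality (2) concerns a single move. Applying it to successive moves bounds the sum of the squares of the steps. Our main result bounds the square of their sum. If facility $j$ covers a total distance $L_j$ during the first $N$ moves of a search, then

$$F(X^{(0)})\ge F(X^{(N)})+K\sum_{j=1}^k\omega_j\min\{L_j,L_j^2\}, \tag{3}$$

where $K>0$ depends on the demand points alone. The case $k=N=1$ gives back (2). The general case shows that every search has finite length, so no divergent example exists. In the last section we find the worst-case exponent that replaces 2 in (2) when $k\ge2$ and distance is measured to the optimal set. It is 4.

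The model was re-examined in [10], and related models are treated by a proximal method in [4] and by duality in [15]. To our knowledge the convergence question has remained open. General results on block coordinate descent do not settle it. Exact minimization can diverge even for smooth convex functions [3]. Finite length theorems such as those of [17] require the nonsmooth terms to be separable and produce a stationary limit, whereas the univariate search may stop at a point that is not optimal [5].

The closest result we know is due to Voráček and Werner [14]. For a version of coordinate descent on a maximum of affine functions, they prove finite length and an $O(1/\varepsilon)$ stopping bound under a boundedness assumption. They use scalar blocks and the fact that one of the leading functions falls in proportion to the step. In (1) with $n\ge2$, all the leading functions may fall by only the order of the square of the step, and we need a different argument.

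Our argument borrows from the theory of products of projections. Such products converge for finitely many subspaces of $R^n$ [1], and their trajectories have uniformly bounded length on bounded sets [7, 13]. Lemma 1 is an affine variant of this fact, proved by the customary induction on the number of subspaces. The idea of building a convex function as a supremum over all trajectories comes from [2, 13]. Convex bodies adapted to a finite set of hyperplanes are used in a related way in [6]. The new step is to apply such a function to moves, which are not projections (Lemma 3).

## A POTENTIAL FUNCTION

For a nonempty set of indices $I$, let $Q_I$ be the convex hull of the points $P_i$, $i\in I$. Write each $Q_I$, whatever its dimension, as an intersection of finitely many closed half-spaces. Let $\mathcal H$ be the finite set of all the bounding hyperplanes so obtained.

A *chain* is a sequence $z_0,\dots,z_q$, $q\ge0$, in which each $z_t$ with $t\ge 1$ is the orthogonal projection of $z_{t-1}$ on a specified member of $\mathcal H$. With a chain we associate

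$$\ell=\sum_{t=1}^q\|z_t-z_{t-1}\|,\qquad E=\sum_{t=1}^q\|z_t-z_{t-1}\|^2 .$$

LEMMA 1: *For any finite set $\mathcal H$ of hyperplanes there are $s_0>0$ and $C>0$ such that every chain satisfies $2s\ell-E\le Cs^2$ for all $0<s\le s_0$.*

*Proof:* We use induction on the size of $\mathcal H$. The empty set is trivial. Suppose that the constants $s_1$ and $C_1$ serve for all proper subsets of $\mathcal H$, and put $A=C_1+1$.

Call a chain a *round* if it uses every member of $\mathcal H$ but no longer does so when its last step is deleted. Any chain splits into consecutive rounds followed by a remainder, possibly empty, that omits some member of $\mathcal H$. The quantity $2s\ell-E$ is additive over these pieces. A single step of length $d$ has $2\sigma d-d^2\le\sigma^2$. Hence each round, and also the remainder, satisfies

$$2\sigma\ell-E\le A\sigma^2\qquad\text{for }0<\sigma\le s_1. \tag{4}$$

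Let $0<s\le s_1/2$, and call a round *positive* if $2s\ell-E>0$. A positive round has $0<\ell<As_1$, for if $\ell\ge As_1$ then (4) with $\sigma=s_1$ gives $E\ge s_1\ell\ge2s\ell$. We may therefore put $\sigma=\ell/A$ in (4). Together with $E<2s\ell$, this shows that a positive round satisfies

$$\ell^2\le AE\qquad\text{and}\qquad \ell<2As. \tag{5}$$

Let $\mu(z)$ be the largest distance from $z$ to a member of $\mathcal H$. A round starting at $z$ visits every member, so $\mu(z)\le\ell$.

Suppose first that the hyperplanes have no common point. Minimizing $\mu$ is a linear program, so $\mu$ attains a minimum $\mu_0$, which is positive. By (5) there is no positive round when $s\le s_0=\min\{s_1/2,\ \mu_0/(2A)\}$. The lemma then holds with $C=A$.

Now suppose that the hyperplanes have a nonempty intersection $M$, and let $\rho(z)$ be the distance from $z$ to $M$. With the origin placed in $M$, both $\rho$ and $\mu$ are seminorms that vanish exactly on $M$. Hence $\rho\le\kappa\mu$ for some $\kappa>0$. By Pythagoras' theorem, each step lowers $\rho^2$ by the square of its length. For a positive round from $z$ to $z'$, (5) therefore gives

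$$\ell^2\le A\,[\rho(z)^2-\rho(z')^2]\le 2A\rho(z)\,[\rho(z)-\rho(z')]\le 2A\kappa\ell\,[\rho(z)-\rho(z')].$$

Thus $\ell\le2A\kappa[\rho(z)-\rho(z')]$. The value of $\rho$ never increases along the chain, and by (5) it is less than $2A\kappa s$ at the start of the first positive round. So the positive rounds have total length at most $4A^2\kappa^2s$, and they contribute at most $8A^2\kappa^2s^2$ to $2s\ell-E$. The other rounds contribute at most zero, and the remainder at most $As^2$. Take $s_0=s_1/2$ and $C=8A^2\kappa^2+A$.

Q.E.D.

From now on $s_0$ and $C$ are the constants for the set $\mathcal H$ constructed above. They depend only on the demand points. For $0<s\le s_0$ define

$$\Phi_s(x)=\sup\{2s\ell-E:\ \text{chains with }z_0=x\},\qquad \Psi_s(x)=\Phi_s(x)+\|x\|^2 .$$

Lemma 1 and the chain with no steps show that

$$0\le\Phi_s(x)\le Cs^2. \tag{6}$$

LEMMA 2: *The function $\Psi_s$ is convex. If $\|a\|=1$, the hyperplane $\langle a,z\rangle=b$ belongs to $\mathcal H$, and $\langle a,x\rangle<b$, then every subgradient $v$ of $\Psi_s$ at $x$ satisfies $\langle a,v\rangle\le2(b-s)$.*

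*Proof:* Fix the list of hyperplanes used by a chain, and let its starting point $x$ vary. Each $z_t$ is an affine function of $x$, so $\ell$ is convex in $x$. Let $R_t$ be the linear part of $z_t$. Then $R_0$ is the identity, and $R_tx$ is the orthogonal projection of $R_{t-1}x$ on a linear subspace. The function $\|x\|^2-E$ is a polynomial of degree at most two whose quadratic part is

$$\|x\|^2-\sum_{t=1}^q\|R_tx-R_{t-1}x\|^2=\|R_qx\|^2\ge0.$$

Hence $2s\ell-E+\|x\|^2$ is convex. So is $\Psi_s$, which is the supremum of these functions over all lists.

For the second statement, let $\tau=b-\langle a,x\rangle>0$, so that $z=x+\tau a$ is the projection of $x$ on the hyperplane. Any chain from $z$ can be preceded by the step from $x$ to $z$. Therefore

$$\Phi_s(x)\ge2s\tau-\tau^2+\Phi_s(z).$$

Adding $\|x\|^2=\|z\|^2-2\tau b+\tau^2$ gives $\Psi_s(z)-\Psi_s(x)\le2\tau(b-s)$. The left side is at least $\tau\langle a,v\rangle$.

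Q.E.D.

LEMMA 3: *For $0<s\le s_0$, $y\in Q_I$ and $x\in R^n$,*

$$2s\|x-y\|\le\max_{i\in I}\{\|x-P_i\|^2-\|y-P_i\|^2\}+\Phi_s(x)-\Phi_s(y). \tag{7}$$

*Proof:* Let $u=y-x$. We may assume $u\ne0$. Write the chosen description of $Q_I$ as $\langle a_h,z\rangle\le b_h$, with unit vectors $a_h$. The linear program of maximizing $\langle u,z\rangle$ over $Q_I$ has the value $\beta=\max_{i\in I}\langle u,P_i\rangle$. A basic optimal solution of its dual gives a set $J$ and numbers $\alpha_h>0$ such that the vectors $a_h$, $h\in J$, are linearly independent and

$$u=\sum_{h\in J}\alpha_ha_h,\qquad\beta=\sum_{h\in J}\alpha_hb_h .$$

In particular, $\|u\|\le\sum_{h\in J}\alpha_h$.

By independence there is a vector $e$ with $\langle a_h,e\rangle=-1$ for all $h\in J$. Since $y\in Q_I$, we have $\langle a_h,y+te\rangle<b_h$ for $h\in J$ and $t>0$. By Lemma 2, every subgradient $v$ of $\Psi_s$ at $y+te$ satisfies

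$$\langle a_h,v\rangle\le2(b_h-s)\qquad\text{for all }h\in J. \tag{8}$$

The subdifferential of a finite convex function is nonempty, locally bounded and has a closed graph [11, Sections 23 and 24]. Letting $t\to0$, we obtain a subgradient $v$ at $y$ itself that satisfies (8). Consequently

$$\Psi_s(y)-\Psi_s(x)\le\langle u,v\rangle\le2\beta-2s\sum_{h\in J}\alpha_h\le2\beta-2s\|u\|.$$

Since $2\langle u,P_i\rangle+\|x\|^2-\|y\|^2=\|x-P_i\|^2-\|y-P_i\|^2$, this is (7).

Q.E.D.

## THE MAIN THEOREM

We need only two properties of a move. The first is the familiar convex hull property (*see* [16]), applied to the demand points that attain the maximum.

LEMMA 4: *Suppose that a move takes facility $j$ from $x$ to $y$ and lowers $F$ by $\Delta\ge0$. Let $I$ be the set of indices with $F_i=F$ after the move. Then $y\in Q_I$, and*

$$\|x-P_i\|\le\|y-P_i\|+\Delta/\omega_j\qquad\text{for all }i\in I. \tag{9}$$

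*Proof:* Suppose $y\notin Q_I$, and let $p$ be the point of $Q_I$ nearest to $y$. Then $\langle p-y,P_i-y\rangle\ge\|p-y\|^2>0$ for $i\in I$. A small shift of the facility towards $p$ lowers every $F_i$ with $i\in I$, and by continuity it lowers $F$. This contradicts the choice of $y$.

For $i\in I$ we have $F_i\le F$ before the move and $F_i=F$ after it. Thus $w_{ij}(\|x-P_i\|-\|y-P_i\|)\le\Delta$, which implies (9).

Q.E.D.

THEOREM 1: *There is a constant $K>0$, depending only on $P_1,\dots,P_m$, with the following property. For every $k$, all positive weights, all set-up costs and every search $X^{(0)},\dots,X^{(N)}$,*

$$F(X^{(0)})\ge F(X^{(N)})+K\sum_{j=1}^k\omega_j\min\{L_j,L_j^2\},\qquad\text{where }\ L_j=\sum_{r=1}^N\|X_j^{(r)}-X_j^{(r-1)}\|.$$

*Proof:* Let $D$ be the diameter of the set of demand points. Define $\delta_j\ge0$ so that $\omega_j\delta_j$ is the total decrease of $F$ during the moves of facility $j$. Then

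$$F(X^{(0)})-F(X^{(N)})=\sum_{j=1}^k\omega_j\delta_j. \tag{10}$$

Fix a facility $j$ that is moved at least once.

Consider its first move, from $x$ to $y$, and let $I$ be as in Lemma 4. The function $z\mapsto\|x-z\|^2-\|y-z\|^2$ is affine, and it equals $\|x-y\|^2$ at the point $y\in Q_I$. By (9), and because $\|y-P_i\|\le D$,

$$\|x-y\|^2\le\max_{i\in I}\{\|x-P_i\|^2-\|y-P_i\|^2\}\le2D\delta_j+\delta_j^2 .$$

So the first move has length at most $\delta_j+\sqrt{2D\delta_j}$.

In any later move of facility $j$, both $x$ and $y$ lie in the convex hull of the demand points. Hence (9) gives $\|x-P_i\|^2-\|y-P_i\|^2\le2D\Delta/\omega_j$ for $i\in I$. By Lemma 3,

$$2s\|x-y\|\le2D\Delta/\omega_j+\Phi_s(x)-\Phi_s(y).$$

Each of these moves starts where the previous move of facility $j$ ended, and $\Phi_s$ does not depend on the sites of the other facilities. The terms in $\Phi_s$ therefore telescope. By (6), the total length $L_j'$ of the later moves satisfies

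$$L_j'\le D\delta_j/s+Cs/2\qquad\text{for all }0<s\le s_0 .$$

If $\delta_j=0$, let $s\to0$. Otherwise take $s=\min\{s_0,\sqrt{\delta_j}\}$, for which $\delta_j/s\le\delta_j/s_0+\sqrt{\delta_j}$. In both cases, adding the first move, we get

$$L_j\le c\max\{\delta_j,\sqrt{\delta_j}\},\qquad c=1+\sqrt{2D}+D+D/s_0+C/2 .$$

Since $c\ge1$, it follows that $\delta_j\ge c^{-2}\min\{L_j,L_j^2\}$. This also holds for a facility that is never moved. Substituting in (10) proves the theorem with $K=c^{-2}$.

Q.E.D.

Both powers of $L_j$ are best possible. Place one facility at $(0,t)$, $t>0$, with demand points $(\pm1,0)$, unit weights and no set-up costs. Its move has length $t$ and lowers $F$ by $\sqrt{1+t^2}-1$. This is of order $t^2$ for small $t$ and of order $t$ for large $t$.

The form of the costs entered only through Lemma 4. That lemma and Theorem 1 thus remain true when each $F_i$ is any continuous function of $d_{i1},\dots,d_{ik}$ that rises by at least $\omega_jt$ whenever $d_{ij}$ rises by $t>0$, with fixed $\omega_j>0$. A move may then select any minimizer. Convexity of the costs is not needed.

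## CONVERGENCE OF THE UNIVARIATE SEARCH

We return to problem (1).

THEOREM 2: *Let $B\subset R^{nk}$ be bounded. There are positive constants $\bar L$ and $K'$, independent of the set-up costs and of the order of the moves, such that every infinite search starting in $B$ has the following properties.*

*(a) Its length $\sum_{r\ge1}\|X^{(r)}-X^{(r-1)}\|$ is at most $\bar L$. In particular, it converges to a point $X^\infty$.*

*(b) For every $r\ge0$,*

$$F(X^{(r)})\ge F(X^\infty)+K'\Big(\sum_{t>r}\|X^{(t)}-X^{(t-1)}\|\Big)^2 .$$

*(c) If every facility is moved infinitely often, then no move improves $X^\infty$.*

*Proof:* By Lemma 4, each facility is always either at its initial site or in the convex hull of the demand points. The search thus stays in a bounded set determined by $B$ and these points. Also,

$$|F(X)-F(Y)|\le\sum_j(\max_iw_{ij})\|X_j-Y_j\|.$$

Hence $F(X^{(0)})-F(X^{(N)})\le\Gamma$, where $\Gamma$ does not depend on $N$, the order or the set-up costs. Let $\omega=\min_j\omega_j$. Since $L_j\le1+\min\{L_j,L_j^2\}$, Theorem 1 gives

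$$\sum_jL_j\le\bar L=k+\Gamma/(K\omega).$$

Only one facility moves at a time, so $\sum_jL_j$ is the length of the first $N$ moves. This proves (a).

Now apply Theorem 1 to the part of the search from $X^{(r)}$ to $X^{(N)}$. Its lengths $L_j$ are at most $\bar L$, and $\bar L\ge1$. Therefore

$$\sum_j\min\{L_j,L_j^2\}\ge\sum_jL_j^2/\bar L\ge\Big(\sum_jL_j\Big)^2\big/(k\bar L).$$

Letting $N\to\infty$ gives (b) with $K'=K\omega/(k\bar L)$.

Finally, fix $j$ and a point $z$. Whenever $X^{(r)}$ results from a move of facility $j$, replacing $X_j^{(r)}$ by $z$ does not lower $F$. Passing to the limit along these $r$ gives (c).

Q.E.D.

Suppose the univariate search is stopped as soon as a pass changes $X$ by less than $\varepsilon$. By (a) it makes at most $1+\bar L/\varepsilon$ passes. The argument of [5] gives a bound of order $1/\varepsilon^2$.

The order $1/\varepsilon$ cannot be improved uniformly in the set-up costs. Take $n=1$, $k=2$ and demand points $-1,0,1$. Let their weights $(w_{i1},w_{i2})$ be $(3,1)$, $(1,1)$, $(1,3)$, and let their set-up costs be $0$, $4+2\varepsilon$, $0$. For $X_1=a$ and $X_2=-b$ with $a,b\in[0,1]$,

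$$F=4+a+b+2\max\{\varepsilon,|a-b|\}.$$

If $b>\varepsilon$, a move of the first facility gives $a=b-\varepsilon$, since this is a local minimum of a convex function. The same holds with the facilities interchanged. Let $\varepsilon=1/(N+2)$, and start from $a=1$, $b=1-\varepsilon$. Each of the first $N$ moves then has length $2\varepsilon$. The example also shows that (a) fails if the step lengths are raised to any power less than 1.

The convergence need not be geometric, even in a fixed problem. Take $k=2$, demand points $(\pm1,0)$ and $(0,\pm1)$, unit weights and no set-up costs. Start from $(0,\frac12)$ and $(0,-\frac12)$. By symmetry and the uniqueness of a move, the facilities remain on the vertical axis. At $X_1=(0,a)$ and $X_2=(0,-b)$ with $a,b\in[0,1]$,

$$F=\max\{\sqrt{1+a^2}+\sqrt{1+b^2},\ 2+|a-b|\}.$$

For $b>0$, the best $a$ is the unique point of $(0,b)$ where the two terms are equal. It satisfies

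$$b-a=\sqrt{1+a^2}+\sqrt{1+b^2}-2\le b^2. \tag{11}$$

Let $t_0=\frac12$, and let $t_r$ be the distance from the origin of the facility placed by move $r$. The sequence $t_r$ decreases, and the equality in (11) forces its limit to be 0. The inequality in (11) gives

$$1/t_{r+1}\le1/t_r+1/(1-t_r)\le1/t_r+2.$$

Hence $\|X^{(r)}-X^\infty\|\ge1/(2r+2)$.

## A DISCUSSION OF GROWTH NEAR THE OPTIMAL SET

One might expect (2) to hold for several facilities, at least when the optimal solution is unique. It does not.

Take $k=2$, $P_1=(-1,0)$, $P_2=(1,0)$, $P_3=(0,1)$, unit weights and no set-up costs. We have $F_1+F_2\ge4$, with equality only when both facilities are on the segment $P_1P_2$. On that segment $F_3\ge2$, with equality only when both are at the origin. So the optimal value is 2, and the only solution puts both facilities at the origin. For $X_1=(t,t^2)$, $X_2=(-t,t^2)$ and $0<t\le\frac12$,

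$$F_1=F_2=\sqrt{(1+t)^2+t^4}+\sqrt{(1-t)^2+t^4}\le2+\frac{t^4}{1-t^2},\qquad F_3=2\sqrt{1-t^2+t^4}\le2 .$$

Each facility is at distance at least $t$ from its optimal site, yet $F\le2+2t^4$. No exponent below 4 is therefore possible in (2). For the same reason, Theorem 1 fails if two facilities may be relocated jointly.

We show that this is the worst case. The proof follows the pattern of facial reduction [9, 12], in which each stage may halve the exponent of an error bound. In problem (1) two stages suffice, whatever $k$, $m$ and $n$ are. We use Hoffman's theorem [8]: the distance from a point to the nonempty solution set of a fixed finite system of linear inequalities is at most a constant times the largest violation.

THEOREM 3: *Let $F^*$ be the optimal value of problem (1) and $S$ the set of optimal solutions. For each bounded set $B$ there is $K_B>0$, which may depend on all the data, such that*

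$$F(X)\ge F^*+K_B\operatorname{dist}(X,S)^4\qquad\text{for all }X\in B.$$

*If $S$ contains more than one point, the exponent 4 can be replaced by 2.*

*Proof:* The set $S$ is nonempty and compact, and we may assume $S\subset B$. For $X\in B$ let $\delta=F(X)-F^*$, which is bounded. The constants in $O(\cdot)$ below do not depend on $X\in B$. We show that $\operatorname{dist}(X,S)=O(\delta^{1/2})$, except in one case, in which $S$ is a single point and $\operatorname{dist}(X,S)=O(\delta^{1/4})$.

Fix $X^*\in S$. The optimality condition for a maximum of convex functions gives multipliers $\lambda_i\ge0$, with sum 1, such that $G=\sum_i\lambda_iF_i$ attains its minimum at $X^*$ and $G(X^*)=F^*$. Thus $F^*\le G\le F$ everywhere. Let $I=\{i:\lambda_i>0\}$.

*Case 1: the points $P_i$, $i\in I$, are not collinear.* The function $G$ is separable in the facilities. So $X_j^*$ minimizes $W_j(x)=\sum_{i\in I}\lambda_iw_{ij}\|x-P_i\|$, and $W_j(X_j)-W_j(X_j^*)\le\delta$. Fix $j$. The optimality condition for $W_j$ gives vectors $e_i$ with

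$$\|e_i\|\le1,\qquad\langle e_i,X_j^*-P_i\rangle=\|X_j^*-P_i\|,\qquad\sum_{i\in I}\lambda_iw_{ij}e_i=0 .$$

Writing $v_i=X_j-P_i$, we obtain

$$\sum_{i\in I}\lambda_iw_{ij}\,(\|v_i\|-\langle e_i,v_i\rangle)=W_j(X_j)-W_j(X_j^*)\le\delta,$$

and each term on the left is nonnegative.

Let $\Lambda_i$ be the line through $P_i$ parallel to $e_i$, or any line through $P_i$ if $e_i=0$. It contains $X_j^*$. If $v_i'$ is the component of $v_i$ along $\Lambda_i$, then $\langle e_i,v_i\rangle\le\|v_i'\|$. Hence

$$\operatorname{dist}(X_j,\Lambda_i)^2=\|v_i\|^2-\|v_i'\|^2\le2\|v_i\|\,(\|v_i\|-\langle e_i,v_i\rangle)=O(\delta).$$

At least two of these lines are distinct, and they cross at $X_j^*$. Therefore $\|X_j-X_j^*\|=O(\delta^{1/2})$ for every $j$.

*Case 2: the points $P_i$, $i\in I$, lie on a line $\Lambda$.* Let $Y_j$ be the projection of $X_j$ on $\Lambda$, and let $Y=(Y_1,\dots,Y_k)$. For $i\in I$,

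$$\|X_j-Y_j\|^2=\|X_j-P_i\|^2-\|Y_j-P_i\|^2=O(\|X_j-P_i\|-\|Y_j-P_i\|).$$

Summing with the weights $\lambda_iw_{ij}$ gives $\|X-Y\|^2=O(G(X)-G(Y))=O(\delta)$. In particular $S\subset\Lambda^k$. Since $F$ is Lipschitz, the number $\eta=F(Y)-F^*$ is $O(\delta^{1/2})$.

Let $V$ be the set of $Z\in\Lambda^k$ such that $F_i(Z)\le F^*$ for all $i$ with $P_i\in\Lambda$. These functions are convex and piecewise affine on $\Lambda^k$, so $V$ is a bounded polyhedron containing $S$. By Hoffman's theorem there is $Z\in V$ with $\|Y-Z\|=O(\eta)$. If all demand points lie on $\Lambda$, then $V=S$ and $\operatorname{dist}(X,S)=O(\delta^{1/2})$.

Otherwise let $H$ be the maximum of the $F_i$ with $P_i\notin\Lambda$. Then $S$ is the part of $V$ where $H\le F^*$, and

$$\theta=\max\{0,H(Z)-F^*\}=O(\eta).$$

Suppose some $Z^0\in V$ has $H(Z^0)=F^*-\gamma$ with $\gamma>0$. By convexity, $(\gamma Z+\theta Z^0)/(\gamma+\theta)$ belongs to $S$. This point is within $O(\eta)$ of $Z$, so again $\operatorname{dist}(X,S)=O(\delta^{1/2})$.

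There remains the case $H\ge F^*$ on $V$, in which every point of $S$ minimizes $H$ on $V$. In terms of a coordinate $t$ on $\Lambda$, the distance to a point off $\Lambda$ has the form $\sqrt{h^2+(t-p)^2}$ with $h>0$. Its second derivative has a positive lower bound on bounded intervals. All the weights are positive, so each $F_i$ entering $H$ is strongly convex on $V$, and so is $H$. It follows that $S=\{X^*\}$ and $\|Z-X^*\|^2=O(\theta)$. Therefore

$$\|X-X^*\|=O(\delta^{1/2}+\eta+\eta^{1/2})=O(\delta^{1/4}).$$

Q.E.D.
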